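\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Agnostic Learning of Disjunctions within a Factor $n^{0.22}$\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic learning of disjunctions on $n$ variables under an arbitrary distribution. The best published polynomial-time guarantees have error $n^{1/3+o(1)}\cdot\OPT+\varepsilon$, and the exponent $1/3$ dates from 2010. We achieve error $O(n^{\gamma})\cdot\OPT+\varepsilon$ for every constant $\gamma>(5-\sqrt{17})/4=0.2192\ldots$. The learner rests on a reduction that lowers its own exponent. The reduction alternates between (1) a listing step, which runs a weaker procedure on sets of correlated variables, and (2) a removal step, which splits off parts of the examples that concentrate on few variables. The stated exponent is the fixed point of this reduction.
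\end{abstract}

\section{Introduction}
Disjunctions are the simplest rule sets: an example is positive if at least one selected rule fires. They are easy to learn from clean labels. In the agnostic model \cite{KSS} the labels are arbitrary, and the learner competes with the error $\OPT$ of the best disjunction. No polynomial-time algorithm is known to reach error $\OPT+\varepsilon$. It is therefore natural to ask for the smallest factor $t$ such that error $t\cdot\OPT+\varepsilon$ can be reached in polynomial time.

A factor $O(n)$ is elementary, and Peleg \cite{Peleg} obtained $\widetilde O(\sqrt n)$. Awasthi, Blum and Sheffet \cite{ABS} obtained $O(n^{1/3+\alpha})$ for every constant $\alpha>0$, and left open whether the exponent can be lowered. We show that it can be lowered to any constant above
\[
\gamma_*=\frac{5-\sqrt{17}}4<0.22 .
\]
In particular, weak learning is possible when $\OPT=n^{-1/4}$, and even when $\OPT=n^{-0.22}$. We do not determine the optimal exponent.

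As in \cite{ABS}, the weak hypotheses are slices of the data, and the starting point is that a few errors can spoil many slices only if each error contains many relevant variables. The relevant variables are then pairwise correlated, so they lie in small neighborhoods that the learner can compute. We recurse on these neighborhoods. If the recursion finds no weak hypothesis, some errors must be spread over many neighborhoods. Merging those neighborhoods yields two lower bounds, one on the number of relevant variables and one on the number of variables in an example. The product of these two numbers is limited by $n$, and this gives the improved exponent.

\section{Problem Definition}
\subsection{Formulation}
The learner receives independent samples from a distribution on $\{0,1\}^n\times\{\pm1\}$ and may output any efficiently computable hypothesis. Adding negated variables doubles $n$, so we consider monotone disjunctions only. We identify an example $x$ with a subset of $[n]$. The disjunction $c\subseteq[n]$ predicts $+1$ when $x\cap c\ne\emptyset$.

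Most of the paper concerns a problem without labels. Fix a finite sample with nonnegative rational weights $\mu$ of total at most $1$. Sample points count as distinct even if they are equal as sets. A \emph{system} on $V\subseteq[n]$ is a map $R$ with $R(x)\subseteq x\cap V$. Its \emph{incidences} are the pairs $(x,z)$ with $z\in R(x)$, and such a pair has weight $\mu(x)$. We write
\begin{align*}
X_R(z)&=\{x:z\in R(x)\}, & \|R\|&=\sum_x\mu(x)|R(x)|,\\
R[W](x)&=R(x)\cap W, & \cov(R,c)&=\mu\{x:R(x)\cap c\neq\emptyset\}.
\end{align*}

A \emph{test} is a pair $(z,T)$ with $T\subseteq X_R(z)$. A \emph{marking} for $(R,c)$ is a map $G$ with $G(x)\subseteq R(x)\cap c$. It is \emph{$\rho$-dense} for a list of tests if every listed $(z,T)$ with $z\in c$ satisfies
\[
\mu\{x\in T:z\in G(x)\}\ge\rho\,\mu(T).
\]
In the application, $G$ marks the relevant variables of the negative examples. A test that violates density is then mostly positive. We measure a marking by
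\[
\cost_t(G)=\sum_x\mu(x)\min\{t,|G(x)|\}.
\]
Clearly $\cost_{\lambda t}\le\lambda\cost_t$ for $\lambda\ge1$. If $|G(x)|\le m$ for all $x$, then
\begin{equation}\label{eq:trunc}
\cost_t(G)\ge\min\{1,t/m\}\,\|G\|.
\end{equation}

For an accuracy $\xi\in(0,1/2]$, put $N=n/\xi$ and $Q=2^{\lceil(\log_2N)^{3/4}\rceil}=N^{o(1)}$. We write $a\lesssim b$ for $a\le Q^{O(1)}b$. Replacing $\xi$ by $N^{-O(1)}$ does not change the meaning of $\lesssim$.

A procedure is \emph{succinct} if it has three properties. It runs in time polynomial in $N$ and the size of the weighted sample. It depends on the sample only through $N^{O(1)}$ comparisons of weighted sums. Finally, for any $x\subseteq[n]$, membership of $x$ in each test can be computed in time $N^{O(1)}$ from $R(x)$ and the outcomes of the comparisons.

\begin{definition}\label{def:att}
A rational $\gamma\in(0,1]$ is \emph{attainable} if a succinct procedure $\mathcal P_\gamma(R,V,\xi)$ lists $N^{O(1)}$ tests, each of weight at least $N^{-O(1)}$, with the following property. For every constant $\rho>0$, every $c$ and every $\rho$-dense marking $G$,
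\begin{equation}\label{eq:att}
\cov(R,c)\le Q^{O(1)}\cost_{|V|^\gamma}(G)+\xi .
\end{equation}
The exponent of $Q$ may depend on $\gamma$ and $\rho$.
\end{definition}

The exponent $1$ is attainable. List the tests $(z,X_R(z))$ of weight at least $\xi/n$. Then $\cov(R,c)\le\|G\|/\rho+\xi$, and $\|G\|=\cost_{|V|}(G)$.

\subsection{Related Problems}
Error $\OPT+\varepsilon$ can be reached for constant $\varepsilon$ in time $2^{\widetilde O(\sqrt n)}$ by polynomial regression \cite{KKMS}. Diakonikolas, Kane and Ren \cite{DKR} reduced the time to $2^{\widetilde O(n^{1/3})}$. They also obtained a factor $t$ in time $2^{\widetilde O(n^{1/3}t^{-2/3})}$.

Proper learning, where the output must be a disjunction, is a form of Red-Blue Set Cover. Chlamt\'a\v{c}, Makarychev and Vakilian \cite{CMV} gave an $\widetilde O(n^{1/3})$-approximation for that problem with $n$ sets. They also ruled out exponents below $1/4$ under the Hypergraph Dense-vs-Random Conjecture. Our learner is improper, and its exponent is below this threshold.

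Selecting rules to cover many positives and few negatives is also an instance of submodular maximization under a submodular constraint \cite{IB,DHY}. Like those works, we use Edmonds' modular lower bound \cite{Edmonds}.

Building candidate sets from short walks is familiar from algorithms for Densest $k$-Subgraph and Minimum $k$-Union \cite{BCCFV,CDM}. Our regular layers are in the spirit of the uniform partitions of \cite{ANSTV}. The passage from weak to strong learning uses smooth boosting \cite{Gavinsky,Servedio} and Occam's razor \cite{BEHW}. We include the short argument, so no result from these papers is assumed.

\section{Coverage Bounds}
In this section we extract a regular part of a system, and then bound coverage from below and from above.

\subsection{Regular Layers}
Let $\Theta=\{1,Q^{-1},\dots,Q^{-m}\}$, where $m=\lceil\log n/\log Q\rceil$.

\begin{proposition}[{\bf Regularity}]\label{prop:layer}
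Let $R$ be a system on $V$ with $\|R\|\ge N^{-O(1)}$. A succinct procedure finds systems $E\subseteq F\subseteq R$ and numbers $d\ge1$, $p\ge N^{-O(1)}$ and $A_\theta\ge1$ for $\theta\in\Theta$, as follows. With
\[
\Gamma_\theta(z)=\{z\}\cup\{z'\in V:\mu(X_F(z)\cap X_F(z'))\ge\theta p\},
\]
we have:
\begin{itemize}
\item[(L1)] $\|E\|\gtrsim\|R\|$.
\item[(L2)] $|R(x)|\le d$ whenever $F(x)\ne\emptyset$, and $d\cdot\mu\{x:F(x)\ne\emptyset\}\lesssim|V|p$.
\item[(L3)] $\mu(X_F(z))\le p$ for all $z$, and $\mu(X_F(z))\gtrsim p$ if $z$ occurs in $E$.
\item[(L4)] $|F(x)\cap\Gamma_\theta(z)|$ is at most $QA_\theta$ if $z\in F(x)$, and at least $A_\theta$ if $z\in E(x)$.
\item[(L5)] $|\Gamma_\theta(z)|\lesssim A_\theta/\theta$ for all $z$.
\end{itemize}
\end{proposition}

The proof is in the Appendix. Note that $z'\in\Gamma_\theta(z)$ if and only if $z\in\Gamma_\theta(z')$. We call $(E,F)$ a \emph{layer} and $E$ its \emph{core}. Its \emph{basic tests} are the pairs $(z,X_F(z))$ for which $z$ occurs in $E$. By (L1), deleting cores one after another brings $\|R\|$ below any threshold $N^{-O(1)}$ within $Q^{O(1)}$ rounds.

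\subsection{Lower Bound for Coverage}\label{sec:own}
Order the variables of $c$. We say that $z$ \emph{owns} $x$ if $z$ is the first element of $E(x)\cap c$. Let $w_z$ be the weight owned by $z$. Then $\sum_{z\in c}w_z=\cov(E,c)$, and
\begin{equation}\label{eq:modular}
\cov(F[W],S)\ge\sum_{z\in S}w_z\qquad\text{for all }S\subseteq c\cap W.
\end{equation}

\subsection{Upper Bounds for Coverage}
The first bound applies when a large fraction of the variables is relevant.

\begin{proposition}[{\bf Large Targets}]\label{prop:large}
Let $R$ be a system on $W$, and let $\xi_1\ge N^{-O(1)}$. Repeatedly extract a layer, list its basic tests and delete its core, until the remaining incidences weigh at most $\xi_1$. Let $\emptyset\ne S\subseteq W$ and $w\ge4\xi_1$. Suppose there are disjoint sets $O_z\subseteq X_R(z)$, $z\in S$, with weights in $(w/2,w]$. Then every $\rho$-dense marking $G$ for $(R,S)$ satisfies
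\[
w|S|\lesssim\cost_{|W|/|S|}(G).
\]
\end{proposition}
\begin{proof}
The incidences $(x,z)$ with $z\in S$ and $x\in O_z$ weigh at least $w|S|/2$. Hence the core of some layer, with parameters $d',p'$, contains weight $\gtrsim w|S|$ of them. Let $k'$ variables of $S$ occur in this core. Each carries at most $\min\{w,p'\}$ of that weight, so $k'\gtrsim|S|$ and $k'p'\gtrsim w|S|$. These incidences lie in distinct examples, so (L2) gives $d'\lesssim|W|p'/(w|S|)$.

By density and (L3), the marks in this layer weigh $\gtrsim k'p'$. Each example has at most $d'$ of them. By (\ref{eq:trunc}),
\[
\cost_{|W|/|S|}(G)\gtrsim\min\Big\{k'p',\ \frac{|W|k'p'}{|S|d'}\Big\}\gtrsim w|S|.\qedhere
\]
\end{proof}

The second bound applies when each relevant variable occurs in a large fraction of the examples.

\begin{proposition}[{\bf Frequent Variables}]\label{prop:freq}
Suppose $\mu\{x:R(x)\ne\emptyset\}\le p$, and for each $z\in S$ the test $(z,X_R(z))$ is listed and has weight $\gtrsim\theta p$. Then every $\rho$-dense marking $G$ for $(R,S)$ satisfies $\cov(R,S)\lesssim\cost_{1/\theta}(G)$.
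\end{proposition}
\begin{proof}
Assume $S\ne\emptyset$. Density gives $\|G\|\gtrsim\max\{\cov(R,S),|S|\theta p\}$. Each example has at most $|S|$ marks. So (\ref{eq:trunc}) gives $\cost_{1/\theta}(G)\gtrsim\min\{\cov(R,S),p\}=\cov(R,S)$.
\end{proof}

\section{Recursive Test Generation}
Let $\gamma$ be attainable and let $\gamma'\in(0,1]$ be rational. We use $\mathcal P_\gamma$ to build a candidate for $\mathcal P_{\gamma'}$. Its input is $(R_0,V,\xi)$, and we write
\[
v=|V|,\qquad t=v^{\gamma'}.
\]
The procedure keeps a residual system $R$, initially $R_0$, and stops when $\|R\|\le\xi/2$. Each round extracts a layer $(E,F)$ from $R$ and performs the two steps below. Let $\ell\lesssim1$ bound the number of cores that can be deleted before it stops. Put $\xi_0=\xi/(4\ell)$ and $\xi_1=\xi_0/(100n^2)$.

\subsection{Listing Step: Compute the Tests}
The \emph{primary tests} are the basic tests of the layer, together with the following tests for every $\theta\in\Theta$ and $z'\in V$.
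\begin{enumerate}
\item For the system $F[\Gamma_\theta(z')]$ on $\Gamma_\theta(z')$, take the tests of $\mathcal P_\gamma$ and those of Proposition~\ref{prop:large}, both with accuracy $\xi_1$.
\item Let $F^{\theta,z'}(x)=F(x)\cap\Gamma_\theta(z')$ if $z'\in F(x)$, and $F^{\theta,z'}(x)=\emptyset$ otherwise. For this system on $\Gamma_\theta(z')$, take the tests of $\mathcal P_\gamma$ with accuracy $\xi_1$. Also take $(z,X_F(z)\cap X_F(z'))$ for each $z\in\Gamma_\theta(z')$ that occurs in $E$.
\end{enumerate}

For a primary test with example set $T$, let $\mathbb E_T$ denote the $\mu$-average over $T$, and let $q_T(z)=\mu(T\cap X_F(z))/\mu(T)$. A \emph{level} of $T$ is a nonempty set
\[
U=\{z:\eta/2<q_T(z)\le\eta\},
\]
where $\eta\in[n^{-2},1]$ is a power of two. Its \emph{load} is $a=\eta|U|$. A variable in no level has $q_T(z)\le n^{-2}$.

The \emph{candidate sets} are the levels $U$ of primary tests and the sets
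\[
\{z'\in V:|U\cap\Gamma_\theta(z')|\ge j\},\qquad\theta\in\Theta,\ 1\le j\le n .
\]
For each nonempty candidate set $W$ we also list the tests of $\mathcal P_\gamma(F[W],W,\xi_1)$.

\subsection{Removal Step: Update the Residual System}
A level is \emph{overloaded} if $ta\ge d|U|^\gamma$. If a primary test has an overloaded level, we choose one and delete from $R$ the \emph{block}
\[
D=\{(x,z):x\in T,\ |F(x)\cap U|\ge a/4,\ z\in F(x)\cap U\}.
\]
Otherwise we \emph{accept} the layer and delete its core.

Since $\mathbb E_T|F(x)\cap U|>a/2$, a block has $\|D\|\ge\mu(T)a/4\ge N^{-O(1)}$. So the number of blocks is at most some $\ell'=N^{O(1)}$. For each block we list the tests of $\mathcal P_\gamma(D,U,\xi_2)$, where $\xi_2=\xi/(4\ell')$. These tests are not primary, so $\ell'$ does not depend on $\xi_2$.

\begin{algorithm}[t]
\caption{Test generation for exponent $\gamma'$.}\label{alg}
\begin{algorithmic}[1]
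\STATE $R\gets R_0$.
\WHILE{$\|R\|>\xi/2$}
\STATE Extract a layer $(E,F)$ from $R$.
\STATE {\bf Listing:} list the primary tests and the tests of all candidate sets.
\STATE {\bf Removal:} if some level is overloaded, delete its block from $R$ and list the tests of that block. Otherwise delete $E$ from $R$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} makes $N^{O(1)}$ calls to $\mathcal P_\gamma$, each with accuracy $N^{-O(1)}$. Every system and test that it builds comes from earlier ones by intersecting with stored sets of variables and thresholding counts. The stored sets and thresholds are fixed by comparisons of weighted sums. Hence the algorithm is succinct, and it lists $N^{O(1)}$ tests of weight at least $N^{-O(1)}$.

\section{Theoretical Analysis}
Fix $c$ and a marking $G$ for $(R_0,c)$ that is $\rho$-dense for the output of Algorithm~\ref{alg}. The restriction of $G$ to a subsystem and to a subset of $c$ remains dense for the tests of that subsystem. We use this fact throughout. We first account for the blocks.

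\begin{proposition}[{\bf Blocks}]\label{prop:blocks}
The blocks satisfy $\sum_D\cov(D,c)\le Q^{O(1)}\cost_t(G)+\xi/4$.
\end{proposition}
\begin{proof}
Suppose a block $D$ with level $U$ has $D(x)\ne\emptyset$. Just before its deletion, $|R(x)|\le d$ by (L2). Therefore
\[
|U|^\gamma\le\frac{ta}{d}\le4t\,\frac{|D(x)|}{|R(x)|}.
\]
For a fixed $x$, the ratios $|D(x)|/|R(x)|$ sum to at most $1+\ln n$. The blocks are disjoint, so
\[
\sum_D\min\{|U|^\gamma,|G(x)\cap D(x)|\}\le\min\{4t(1+\ln n),|G(x)|\}.
\]
Now sum (\ref{eq:att}) over the blocks.
\end{proof}

Next, fix an accepted layer $(E,F)$. For suitable $\gamma'$ and a sufficiently large constant $K$, we will refute the inequality
\begin{equation}\label{eq:suppose}
\cov(E,c)>Q^K\cost_t(G)+\xi_0 .
\end{equation}
Propositions~\ref{prop:cand}--\ref{prop:two} assume (\ref{eq:suppose}). The constants hidden in $\lesssim$ do not depend on $K$.

The basic tests give $\|G\|\gtrsim\cov(E,c)$, while $\cost_t(G)\ge\|G\|/v$. Thus
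\begin{equation}\label{eq:vlarge}
v\ge Q^{K-O(1)} .
\end{equation}
In particular, $t$ exceeds any prescribed power of $Q$ once $K$ is large.

We now normalize the target. Discard the variables with $w_z<\xi_0/(2n)$ and group the others dyadically. The heaviest group has $w_z\in(w/2,w]$ for some $w\ge\xi_0/(2n)$, and it owns weight $\gtrsim\cov(E,c)$. Let $H=\{x:|G(x)|>t\}$. Then $\cost_t(G)$ equals $t\mu(H)$ plus the weight of the marks outside $H$. Let $C$ be the half of the group, rounded up, with the least weight of marks outside $H$, and put $k=|C|$. By (\ref{eq:suppose}), for some $\kappa\le Q^{-K+O(1)}$,
\begin{equation}\label{eq:norm}
\mu(H)\le\kappa kw/t,\qquad\mu\{x\notin H:z\in G(x)\}\le\kappa w\quad(z\in C).
\end{equation}
For the analysis of this layer, keep $H$ fixed and replace $G(x)$ by $G(x)\cap F(x)\cap C$. Put
\[
\omega=p/w,\qquad s=t\omega .
\]
We have $\omega\ge1/2$ by (L3). The variables of $C$ own weight at least $kw/2$, so (L2) gives
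\begin{equation}\label{eq:dk}
dk\lesssim v\omega .
\end{equation}
The remaining propositions bound $dk$ from below. Since $n\xi_1\le w/50$, the additive errors of the recursive calls can be absorbed in each of them.

\begin{proposition}[{\bf Candidate Sets}]\label{prop:cand}
Every candidate set $W$ satisfies
\begin{equation}\label{eq:cand}
t|W\cap C|\lesssim k|W|^\gamma .
\end{equation}
Suppose $\gamma<1/2$, and put $\chi=\gamma/(1-2\gamma)$. If a level $U$ of a primary test has $b=|U\cap C|$ and $\eta b\gtrsim t$, then
\begin{equation}\label{eq:rich}
a\lesssim\frac dt\Big(\frac{dk}{t^3}\Big)^{\chi},\qquad b\lesssim\frac kt\Big(\frac{dk}{t^3}\Big)^{\chi}.
\end{equation}
\end{proposition}
\begin{proof}
Apply (\ref{eq:att}) to $F[W]$. With (\ref{eq:modular}) and (\ref{eq:norm}), this gives
\[
w|W\cap C|\lesssim|W|^\gamma\kappa kw/t+\kappa w|W\cap C| .
\]
For large $K$ the last term can be absorbed, which proves (\ref{eq:cand}).

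The layer was accepted, so $ta<d|U|^\gamma$. Also $tb\lesssim k|U|^\gamma$ by (\ref{eq:cand}). Since $ab=\eta b|U|\gtrsim t|U|$, the product of these two bounds gives $|U|^{1-2\gamma}\lesssim dk/t^3$. Substituting this into each of them proves (\ref{eq:rich}).
\end{proof}

\begin{proposition}[{\bf Correlation}]\label{prop:corr}
There are $\theta\in\Theta$, an integer $B\gtrsim s/\theta$ and a set $C'\subseteq C$ with $|C'|\gtrsim k$, such that $|\Gamma_\theta(z)\cap C|\ge B$ for all $z\in C'$.
\end{proposition}
\begin{proof}
By its basic test, each $z\in C$ is marked on examples of weight $\gtrsim p$. At most $\kappa w\le2\kappa p$ of this weight lies outside $H$. The examples of $H$ with at most $s$ marks carry marks of total weight at most $s\mu(H)\le\kappa kp$. So at least half of the $z\in C$ are marked on weight $\gtrsim p$ of examples with more than $s$ marks. For these $z$,
\[
\sum_{z'\in C}\mu(X_F(z)\cap X_F(z'))\gtrsim ps .
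\]
The terms below $p/n$ total at most $p$, which is negligible because $s\ge t/2$. Every other term lies in $[\theta p,Q\theta p]$ for some $\theta\in\Theta$. Hence $\theta|\Gamma_\theta(z)\cap C|\gtrsim s$ for some $\theta$. Take the most common such $\theta$.
\end{proof}

Fix this $\theta$, and write
\[
\Gamma=\Gamma_\theta,\quad A=A_\theta,\quad u=A/\theta,\quad
\sigma_A=\min\{u^\gamma,1/\theta\},\quad\sigma_B=\min\{u^\gamma,u/B\}.
\]
Then $|\Gamma(z)|\lesssim u$ for all $z$, and
\begin{equation}\label{eq:AB}
AB\gtrsim su,\qquad\sigma_A\sigma_B\lesssim\min\{u^{2\gamma},u/s\}.
\end{equation}
Let each $z\in C'$ select exactly $B$ elements of $\Gamma(z)\cap C$. For $z'\in C$, let $S_{z'}\subseteq\Gamma(z')$ be the set of variables that select $z'$. For $S\subseteq F(x)\cap C$, define
\begin{align*}
g_B(x,S)&=\sum_{z'\in C}\min\{\sigma_B,|S\cap S_{z'}|\},\\
g_A(x,S)&=\sum_{z'\in F(x)}\min\{\sigma_A,|S\cap\Gamma(z')|\}.
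\end{align*}
These functions are large when $S$ is spread over many neighborhoods. Below, $Z$ stands for either symbol $A$ or $B$. Each $g_Z$ is subadditive in $S$. By the construction of $S_{z'}$ and by (L4),
\begin{equation}\label{eq:lip}
g_Z(x,S)\le QZ|S| .
\end{equation}

\begin{proposition}[{\bf Spreading}]\label{prop:spread}
For each $Z\in\{A,B\}$, some primary test has a level $U$ such that
\[
\mathbb E_T\,g_Z(x,G(x)\cap U)\gtrsim tZ\qquad\text{and}\qquad\eta|U\cap C|\gtrsim t .
\]
\end{proposition}
\begin{proof}
We first show that every marking $G'\subseteq G$ that is $\rho/2$-dense for the primary tests satisfies
\begin{equation}\label{eq:sum}
kwZ\lesssim\sum_x\mu(x)\,g_Z(x,G'(x)).
\end{equation}

Let $Z=B$. The $k$ sets $S_{z'}$ have total size $|C'|B\gtrsim kB$. Those of at least half the average size account for at least half of this total, and each of them has size $\gtrsim B$. For such a set, consider the system $F[\Gamma(z')]$ with target $S_{z'}$. Inequalities (\ref{eq:att}) and (\ref{eq:modular}) bound $w|S_{z'}|$ by the cost at threshold $u^\gamma$. Proposition~\ref{prop:large} bounds it by the cost at threshold $u/B$. Thus $w|S_{z'}|\lesssim\cost_{\sigma_B}(G'\cap S_{z'})$. Summing over $z'$ gives (\ref{eq:sum}).

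Let $Z=A$. By (L4), an example owned by a variable of $C$ is covered by $C$ in at least $A$ of the systems $F^{\theta,z'}$. Hence $\sum_{z'}\cov(F^{\theta,z'},C)\ge kwA/2$. Apply (\ref{eq:att}) and Proposition~\ref{prop:freq} to $F^{\theta,z'}$ with target $C\cap\Gamma(z')$. The hypotheses of that proposition hold by (L3) and the definition of $\Gamma$. We obtain
\[
\cov(F^{\theta,z'},C)\le Q^{O(1)}\cost_{\sigma_A}(G'\cap F^{\theta,z'})+\xi_1 .
\]
Summing over $z'$ again gives (\ref{eq:sum}).

Now obtain $G'$ from $G$ by erasing all marks on the examples with $g_Z(x,G(x))>tZ$. By (\ref{eq:norm}) and (\ref{eq:lip}), the right side of (\ref{eq:sum}) is at most
\[
tZ\mu(H)+QZ\kappa kw\lesssim\kappa kwZ .
\]
For large $K$ this violates (\ref{eq:sum}), so $G'$ is not $\rho/2$-dense. Since $G$ is $\rho$-dense, the erased examples form at least a $\rho/2$ fraction of some primary test. On this test, $\mathbb E_Tg_Z(x,G(x))\ge\rho tZ/2$.

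By (\ref{eq:lip}), the variables in no level contribute at most $QZ$, which is negligible. There are $O(\log n)$ levels, so subadditivity gives the first claim. The second follows from (\ref{eq:lip}) and $\mathbb E_T|G(x)\cap U|\le\eta|U\cap C|$.
\end{proof}

We next merge the neighborhoods of the variables in these levels. This gives one bound for $k$ and one for $d$.

\begin{proposition}[{\bf Two-Step Bounds}]\label{prop:two}
Let $a$ be the load of the level given by Proposition~\ref{prop:spread} for $Z=B$. Let $b=|U\cap C|$ for the level given for $Z=A$. Then
\begin{equation}\label{eq:two}
t^2B\lesssim k\,\sigma_B^{1-\gamma}(au)^\gamma,\qquad t^2A\lesssim d\,\sigma_A^{1-\gamma}(bu)^\gamma .
\end{equation}
\end{proposition}
\begin{proof}
Take $T,U,\eta$ for $Z=B$, and put $\nu(z')=\eta|U\cap\Gamma(z')|$. By (L5), $\sum_{z'\in V}\nu(z')\lesssim au$. Jensen's inequality gives
\[
tB\lesssim\sum_{z'\in C}\min\{\sigma_B,\nu(z')\}.
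\]
The nonzero terms are within a factor $n$ of each other. Grouping them dyadically yields $0<\lambda\le\sigma_B$ such that $W=\{z':\nu(z')\ge\lambda\}$ has $|W\cap C|\gtrsim tB/\lambda$. The set $W$ is a candidate set, and $|W|\lesssim au/\lambda$. Hence (\ref{eq:cand}) gives $t^2B\lesssim k\lambda^{1-\gamma}(au)^\gamma$, which implies the first bound.

Now take $T,U$ for $Z=A$, and put $r(z')=|U\cap C\cap\Gamma(z')|$. Then $\sum_{z'}r(z')\lesssim bu$, and
\[
tA\lesssim\sum_{z'\in V}q_T(z')\min\{\sigma_A,r(z')\}.
\]
The variables in no level contribute at most $1$. So some level $U'$ of $T$, with parameter $\eta'$ and load $a'$, contributes $\gtrsim tA$. Its contribution is at most $a'\sigma_A$, and it is also $\lesssim\eta'bu$. Therefore
\[
a'\gtrsim tA/\sigma_A,\qquad\eta'\gtrsim tA/(bu).
\]
The level $U'$ is not overloaded and has size $a'/\eta'$, so $t(a')^{1-\gamma}(\eta')^\gamma<d$. Substituting the last display gives the second bound.
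\end{proof}

\begin{theorem}[{\bf Attainable Exponents}]\label{thm:att}
Every rational $\gamma\in(\gamma_*,1]$ is attainable.
\end{theorem}
\begin{proof}
Let $\gamma$ be attainable. We show that $\gamma'$ is attainable in each of two cases:
\begin{enumerate}
\item[(i)] $\gamma'>1/4$;
\item[(ii)] $\gamma_*<\gamma\le0.26$ and $\gamma'>\Phi(\gamma)$, where $\displaystyle\Phi(\gamma)=\frac{\gamma(2-\gamma)}{1+4\gamma-2\gamma^2}$.
\end{enumerate}
It suffices to refute (\ref{eq:suppose}) for every accepted layer. Indeed, $R_0$ is the union of the blocks, at most $\ell$ cores and a residue of weight at most $\xi/2$. Proposition~\ref{prop:blocks} then gives $\cov(R_0,c)\le Q^{O(1)}\cost_t(G)+\xi$.

So assume (\ref{eq:suppose}). Since $g_B\le k\sigma_B$ and $g_A\le d\sigma_A$, Proposition~\ref{prop:spread} gives $t^2AB\lesssim dk\,\sigma_A\sigma_B$. By (\ref{eq:AB}), $t^2s^2\lesssim dk$. With (\ref{eq:dk}) and $s=t\omega$, we get
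\begin{equation}\label{eq:quarter}
t^4\omega\lesssim v .
\end{equation}
In case (i) this implies $v\lesssim1$, which contradicts (\ref{eq:vlarge}) for large $K$.

Consider case (ii). Here $\chi=\gamma/(1-2\gamma)$ satisfies $2\gamma\chi=\chi-\gamma$ and $1-\gamma-\chi\ge0$. Multiplying the two bounds in (\ref{eq:two}) and using $AB\gtrsim su$ gives
\[
t^4s\,u^{1-2\gamma}\lesssim dk\,(\sigma_A\sigma_B)^{1-\gamma}(ab)^\gamma .
\]
Both levels satisfy the hypothesis of (\ref{eq:rich}), by Proposition~\ref{prop:spread}. From (\ref{eq:AB}) and (\ref{eq:rich}),
\begin{align*}
(\sigma_A\sigma_B)^{1-\gamma}&\lesssim(u^{2\gamma})^{\chi}(u/s)^{1-\gamma-\chi}=u^{1-2\gamma}s^{-(1-\gamma-\chi)},\\
(ab)^\gamma&\lesssim(dk/t^2)^\gamma(dk/t^3)^{2\gamma\chi}=(dk)^\chi t^{\gamma-3\chi}.
\end{align*}
The parameter $u$ cancels, leaving
\[
t^{4+3\chi-\gamma}s^{2-\gamma-\chi}\lesssim(dk)^{1+\chi}.
\]
Substituting $s=t\omega$ and (\ref{eq:dk}), we obtain
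\[
t^{6+2\chi-2\gamma}\lesssim v^{1+\chi}\,\omega^{\gamma+2\chi-1}.
\]
The exponent of $\omega$ equals $(5\gamma-1-2\gamma^2)/(1-2\gamma)$. It is positive, because $\gamma_*$ is the smaller root of $2\gamma^2-5\gamma+1$. We may therefore eliminate $\omega$ by (\ref{eq:quarter}):
\[
t^{2+2\gamma+10\chi}\lesssim v^{\gamma+3\chi}.
\]
This says that $t\lesssim v^{\Phi(\gamma)}$. Since $t=v^{\gamma'}$, we again get $v\lesssim1$, contradicting (\ref{eq:vlarge}).

Finally, let $\gamma_0$ be the infimum of the attainable exponents. Every rational in $(\gamma_0,1]$ is attainable, since $\cost_t$ is nondecreasing in $t$. The exponent $1$ is attainable, so $\gamma_0\le1/4$ by (i). If $\gamma_0>\gamma_*$, then $\Phi(\gamma_0)<\gamma_0$. By continuity, (ii) applied to a rational slightly above $\gamma_0$ gives an attainable exponent below $\gamma_0$. This is impossible, so $\gamma_0\le\gamma_*$.
\end{proof}

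We now return to learning.

\begin{theorem}[{\bf Approximation Ratio}]\label{thm:main}
Fix $\gamma>(5-\sqrt{17})/4$. There is an algorithm whose running time and sample size are polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$, with the following guarantee. For every distribution on $\{0,1\}^n\times\{\pm1\}$, with probability at least $1-\delta$ it outputs a hypothesis of error at most $O(n^\gamma)\cdot\OPT+\varepsilon$.
\end{theorem}
\begin{proof}
\emph{Weak learning.} Choose an attainable $\gamma'<\gamma$. Given probability weights $\mu$ on a labeled sample, run $\mathcal P_{\gamma'}$ with $R(x)=x$, $V=[n]$ and $\xi=1/10$. Let $\Lambda=n^{o(1)}$, $\Lambda\ge1$, be the factor in (\ref{eq:att}) for $\rho=1/4$. Put $L=10\Lambda n^{\gamma'}=O(n^\gamma)$. Fix a rational $\beta\le1/10$ with $\beta\ge n^{-O(1)}$, such that every listed test is guaranteed to have weight at least $2\beta$.

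Suppose a disjunction $c$ has $\mu$-error at most $1/L$. We claim that $\mathbb E_\mu[yh(x)]\ge\beta$ for some $h$ that is a constant $\pm1$ or the indicator of a listed test. This is clear if $|\mathbb E_\mu y|\ge1/10$. Otherwise the positive examples weigh at least $0.45$, so $\cov(R,c)\ge0.35$. Let $G(x)=x\cap c$ on negative examples and $G(x)=\emptyset$ on positive ones. Only errors of $c$ carry marks, so the right side of (\ref{eq:att}) is at most $0.2$. Hence $G$ is not $1/4$-dense. Some test $(z,T)$ with $z\in c$ therefore has less than a quarter of its weight on negative examples. Its indicator has correlation at least $\mu(T)/2\ge\beta$.

\emph{Boosting.} We may assume that $1/\varepsilon$ is an integer. Draw one sample. Let $\psi$ be the nonnegative function with $\psi(1)=0$ and $-\psi'(r)=\min\{1,\max\{0,1-r\}\}$. Then $\psi(0)=1/2$, and $\psi'$ is $1$-Lipschitz. Start with $f=0$, and put $\tau=\beta\varepsilon/2$.

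In each round, give the example $(x,y)$ the weight $-\psi'(yf(x))\in[0,1]$, and let $M$ be the average weight. The sample error of $\operatorname{sign}f$ is at most $M$. Stop if $M\le\varepsilon/2$. Otherwise normalize the weights and look for a hypothesis $h$ as above. Stop if there is none, and otherwise replace $f$ by $f+\tau h$.

Each update lowers the average of $\psi(yf(x))$ by at least $\tau\beta M-\tau^2/2\ge\tau^2/2$. So there are at most $\tau^{-2}$ updates. Let $\widehat e$ be the sample error of a fixed disjunction whose true error is $\OPT$. Its error under the normalized weights is at most $\widehat e/M$. If no $h$ is found, then $\widehat e/M>1/L$. In either case, the final sample error is at most $L\widehat e+\varepsilon/2$.

\emph{Generalization.} By succinctness, $\operatorname{sign}f$ can be evaluated in polynomial time and is determined by $n^{O(1)}/\varepsilon^2$ bits, whatever the sample size. Apply Hoeffding's inequality and a union bound over these descriptions. With a sample of polynomial size and probability at least $1-\delta$, the true error of the output exceeds its sample error by at most $\varepsilon/4$, and $\widehat e\le\OPT+\varepsilon/(4L)$. The true error is then at most $L\cdot\OPT+\varepsilon$.
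\end{proof}

Negating the labels gives the same result for conjunctions. Treating each term of width at most $j$ as a variable gives the factor $O(n^{0.22j})$ for $j$-DNF formulas, for every fixed $j$.

\section{Conclusions}
Disjunctions can be agnostically learned in polynomial time within a factor $O(n^{0.22})$ under any distribution. The depth of the recursion is a constant that grows as the exponent approaches $(5-\sqrt{17})/4$, and we have not tried to make the running time practical. We have no matching lower bound. It remains open whether a factor $n^\alpha$ is achievable in polynomial time for every $\alpha>0$.

\begin{thebibliography}{99}
\bibitem{ANSTV} N. Alon, I. Newman, A. Shen, G. Tardos and N. Vereshchagin. Partitioning multi-dimensional sets in a small number of ``uniform'' parts. \emph{European Journal of Combinatorics}, 2007.
\bibitem{ABS} P. Awasthi, A. Blum and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. \emph{COLT}, 2010.
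\bibitem{BCCFV} A. Bhaskara, M. Charikar, E. Chlamt\'a\v{c}, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. \emph{Information Processing Letters}, 1987.
\bibitem{CDM} E. Chlamt\'a\v{c}, M. Dinitz and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. \emph{SODA}, 2017.
\bibitem{CMV} E. Chlamt\'a\v{c}, Y. Makarychev and A. Vakilian. Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. arXiv:2302.00213, 2023.
\bibitem{DKR} I. Diakonikolas, D. Kane and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. \emph{COLT}, 2025.
\bibitem{DHY} J. Du, Z. Hua and S. Yang. Variational optimization for the submodular maximum coverage problem. arXiv:2006.05583, 2020.
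\bibitem{Edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem{Gavinsky} D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. \emph{JMLR}, 2003.
\bibitem{IB} R. Iyer and J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. \emph{NIPS}, 2013.
\bibitem{KKMS} A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 2008.
\bibitem{KSS} M. Kearns, R. Schapire and L. Sellie. Toward efficient agnostic learning. \emph{Machine Learning}, 1994.
\bibitem{Peleg} D. Peleg. Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and Red-Blue Set Cover problems. \emph{Journal of Discrete Algorithms}, 2007.
\bibitem{Servedio} R. Servedio. Smooth boosting and learning with malicious noise. \emph{JMLR}, 2003.
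\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:layer}}
Group the examples dyadically by $|R(x)|$. Let $R_1$ be the restriction of $R$ to the group whose incidences weigh the most, say the group with $d/2<|R(x)|\le d$. Discard the variables with $\mu(X_{R_1}(z))<\|R_1\|/(2n)$, and group the others dyadically by this weight. Let $F_0$ be the restriction of $R_1$ to the heaviest group, say the group with $p/2<\mu(X_{R_1}(z))\le p$.

There are $O(\log N)$ groups in each case. Hence $\|F_0\|\gtrsim\|R\|$ and $p\ge N^{-O(1)}$. Moreover,
\[
d\cdot\mu\{x:R_1(x)\ne\emptyset\}\le2\|R_1\|\lesssim\|F_0\|\le|V|p .
\]
So (L2) and the upper bound in (L3) hold for every $F\subseteq F_0$.

Given $F_j$, define $\Gamma^j_\theta$ as in the statement, with $F_j$ in place of $F$ and with $p$ fixed. The \emph{profile} of an incidence $(x,z)$ in $F_j$ is the sequence of numbers $|F_j(x)\cap\Gamma^j_\theta(z)|$, $\theta\in\Theta$, each rounded down to a power of $Q$. A profile is a monotone sequence of length $m+1$ with at most $m+1$ possible values, so there are at most $4^{m+1}$ profiles. Let $P_j$ be the profile whose incidences weigh the most, and let $F_{j+1}$ consist of these incidences.

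Passing to a subsystem cannot increase any count. Thus $P_{j+1}\le P_j$ in every coordinate, and $P_{j+1}=P_j$ for some $j\le m(m+1)$. For this $j$, put $F=F_{j+1}$ and $A_\theta=P_j(\theta)$.

Every incidence of $F$ has profile $P_j$ in $F_j$, which gives the upper bound in (L4). Every incidence of $F_{j+2}$ has profile $P_j$ in $F$, which gives the lower bound in (L4) for any $E\subseteq F_{j+2}$. Since $m=O((\log N)^{1/4})$,
\[
\|F_{j+2}\|\ge2^{-O((m+1)^3)}\|F_0\|\gtrsim\|F_0\| .
\]

Obtain $E$ from $F_{j+2}$ by deleting the variables whose incidences weigh less than $p\|F_{j+2}\|/(4\|F_0\|)$. At most $2\|F_0\|/p$ variables occur in $F_0$, so $\|E\|\ge\|F_{j+2}\|/2$. This proves (L1) and the lower bound in (L3).

For (L5), the upper bounds in (L3) and (L4) give
\[
\theta p\,(|\Gamma_\theta(z)|-1)\le\sum_{x\in X_F(z)}\mu(x)\,|F(x)\cap\Gamma_\theta(z)|\le pQA_\theta .
\]
All choices above are made by $N^{O(1)}$ comparisons of weighted sums. Given their outcomes, $E(x)$ and $F(x)$ can be computed from $R(x)$. Hence the procedure is succinct. \qed

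\end{document}
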